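\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wk}{wk}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Complex points and SOS certificates]{Complex points determine the complexity of\\ sum of squares certificates on a variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

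\begin{document}

\begin{abstract}
We study the degree and the magnitude of sum of squares (SOS) certificates on the coordinate ring of a variety $\V$ contained in a sphere.
Both are governed by the distance $\eta$ from the \emph{complex} points of $\V$ to the real points of the sphere where the polynomial is negative.
For fixed accuracy and ambient dimension, certificates of bounded magnitude exist in degree $O(\deg\V/\eta)$.
With no bound on the magnitude, accuracy $\eps$ is reached in degree $O(\eps^{-1/2}\log\frac1{\eps\eta})$, uniformly over all varieties of given dimension and degree.
Both bounds are sharp, and a converse holds for every instance.
The equations of $\V$ play no role, and $\V$ may be singular or reducible.
\end{abstract}

\maketitle

\section{Introduction}

Let $\V\subset\C^n$ be a variety defined by real polynomials, and let $p\in\R[x_1,\dots,x_n]$.
A \emph{$d$-SOS($\V$) certificate} for $p$ is a polynomial $F$ such that
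\begin{align*}
  F=p \text{ on } \V;\qquad F=\textstyle\sum_i f_i^2 \text{ with } f_i\in\R[x];\qquad \deg f_i\le d.
\end{align*}
It proves that $p\ge0$ on $\V\cap\R^n$.
Cifuentes and Parrilo~\cite{CP} showed how to compute it from finitely many complex samples of $\V$, with a semidefinite program that never sees the equations of $\V$.
They left aside the question of how large $d$ must be.
The general degree bounds in the literature bring the equations back, through constants attached to them.
This leads to the following problem.

\begin{prob}
Determine the degree and the magnitude of SOS($\V$) certificates from the geometry of $\V$ alone.
\end{prob}

Let $n\ge3$, let $S\subset\R^n$ be the unit sphere, and let $S_\C=\{z\in\C^n:\sum z_i^2=1\}$.
We assume that $\emptyset\ne\V\subset S_\C$.
After scaling, this holds for $SO(n)$, Stiefel manifolds and Grassmannians, and any variety with a ball constraint reduces to this case (Section~\ref{s:varieties}).
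Throughout, $m=\dim\V$, and $\delta=\deg\V$ is the sum of the degrees of the irreducible components.
We write $\|F\|=\max_S|F|$.
We assume that $\|p\|\le1$ and $\deg p\le\ell$ with $\ell\ge1$, and that $0<\eps\le\frac12$ and $0<\eta\le1$.

\subsubsection*{Shadows}
If $p\ge0$ on $\V\cap\R^n$, then $p+\eps$ has a certificate~\cite{Schmudgen}.
Its degree cannot be bounded in terms of $n,\delta,\ell,\eps$ (Example~\ref{ex:log}).
We show that the only obstruction comes from complex points of $\V$ that are nearly real.

\begin{defn}
The \emph{$\eta$-shadow} of $\V$ is $\V_\eta:=\{x\in S:\dist(x,\V)<\eta\}$, where the distance is taken in $\C^n$.
\end{defn}

The shadow contains $\V\cap\R^n$, and it may also contain points far from $\V\cap\R^n$.

\begin{thm}[Bounded certificates]\label{thm:bounded}
If $p\ge0$ on $\V_\eta$, then $p+\eps$ has a $d$-SOS($\V$) certificate $F$ with $\|F\|\le2$ and
\[
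 d\le C\,n\,(m+1)\,\delta\,\Bigl(\frac1\eta+\frac{\ell}{\sqrt\eps}\Bigr)\log\frac1\eps ,
\]
where $C$ is an absolute constant.
\end{thm}

\begin{thm}[Arbitrary certificates]\label{thm:log}
If $p\ge0$ on $\V_\eta$, then $p+\eps$ has a $d$-SOS($\V$) certificate $F$ with
\[
 d+\log(2+\|F\|)\le \frac{C(m,\delta,\ell)}{\sqrt\eps}\,\log\frac1{\eps\eta}.
\]
\end{thm}

\begin{thm}[Converse]\label{thm:converse}
If $p$ has a $d$-SOS($\V$) certificate $F$ with $d\ge\ell$, then $p\ge-8(1+\|F\|)\,d\,\eta$ on $\V_\eta$, for every $\eta$.
\end{thm}

Together these solve the problem for each individual instance, up to a constant factor in the accuracy.

\begin{cor}\label{cor:main}
Let $p\ge0$ on $\V\cap\R^n$.
For $t>0$, let $\eta_t$ be the distance from $\V$ to $\{x\in S:p(x)\le-t\}$, truncated at $1$.
Consider the certificates for $p+2\eps$ with $d\ge\ell$.
Let $d_*$ be the least $d$ among those with $\|F\|\le4$, and let $c_*$ be the infimum of $d+\log(2+\|F\|)$ among all of them.
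Then
\[
 \frac1{\eta_{3\eps}}\lesssim d_*\lesssim\frac1{\eta_\eps},
 \qquad\qquad
 \log\frac2{\eta_{3\eps}}\lesssim c_*\lesssim\log\frac2{\eta_\eps},
\]
with implied constants that depend only on $m,\delta,\ell,\eps$.
\end{cor}

\subsubsection*{Contributions}
Besides the above theorems, we prove the following.
\begin{itemize}
\item The factor $\delta/\eta$ in Theorem~\ref{thm:bounded} is optimal.
The bound on $d$ in Theorem~\ref{thm:log} is optimal in $\eps$ and $\eta$ jointly when $\eta\le\eps^{10}$, already for curves of degree at most six.
\item For equations with $L$-bit integer coefficients, of fixed degree and in a fixed number of variables, the worst-case degree is $\Theta(L/\sqrt\eps)$ once $L\ge C\log\frac1\eps$.
\item A positive polynomial of degree $\delta$ with no complex zero within distance $\eta$ of $S$ is SOS on $S$ in degree $O((n+\delta\log\frac2\eta)/\eta)$.
\item The shadow can be detected from random complex samples of $\V$.
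\end{itemize}
We do not claim that the factor $n(m+1)\log\frac1\eps$ in Theorem~\ref{thm:bounded} is optimal.
The constant in Theorem~\ref{thm:log} is effective but very large, because it comes from the degree bound of~\cite{LPR} for Hilbert's 17th problem.

\subsection*{Related work}

Effective versions of the theorems of Schm\"udgen and Putinar go back to~\cite{Stengle,Schweighofer}; see~\cite{BMP,HVZ} for bounds in terms of \L{}ojasiewicz constants and exponents.
The recent papers~\cite{BGH,ZG} obtain optimal dependence on the positivity margin for a given system of constraints, and we claim no novelty for the dependence on $\eps$ alone.
Our subject is the dependence on the variety.
To our knowledge, no earlier bound for denominator-free certificates is expressed through its complex points.
Geometric bounds are known when denominators are allowed, notably on curves~\cite{BSV}.
Without denominators, Scheiderer showed that degrees are unbounded in degenerating families of curves~\cite{Scheiderer}.
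That low degree certificates may need huge coefficients was observed in~\cite{ODonnell,RW}.

Several of our tools are classical.
Cutting out a variety by cylinders or cones is an idea found in~\cite{Mumford}.
It yields \L{}ojasiewicz inequalities with exponent $\deg\V$~\cite{JKS}, but the usual penalty argument turns these into degrees of order $\eta^{-O(\delta)}$.
Theorem~\ref{thm:bounded} replaces this by $\delta/\eta$.
The kernel method on the sphere is due to Reznick~\cite{Reznick} and to Fang and Fawzi~\cite{FF}.
Removing the denominator from a certificate is the method of~\cite{BW}, and~\cite{ZG} also starts from the uniform degree bounds of~\cite{LPR}.
Example~\ref{ex:log} combines the constructions of~\cite{Stengle} and~\cite{Scheiderer}.

\subsection*{Solution outline}
There are three steps.
\begin{enumerate}[(i)]
\item \textit{Equations:} for each real point $x$ outside the shadow, find a polynomial that vanishes on $\V$, equals $1$ at $x$, and grows slowly away from $x$.
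\item \textit{Averaging:} integrate these polynomials against a squared kernel that decays faster than they grow. This gives Theorem~\ref{thm:bounded}.
\item \textit{Denominators:} alternatively, add them to $p$ as a penalty and apply Hilbert's 17th problem. Averaging over small rotations bounds the denominator, which can then be removed. This gives Theorem~\ref{thm:log}.
\end{enumerate}
Section~\ref{s:prelim} collects preliminaries, and Sections~\ref{s:equations}--\ref{s:log} carry out the three steps.
Section~\ref{s:converse} recovers the shadow from certificates and from samples.
Section~\ref{s:examples} contains the lower bounds and two applications.

\section{Preliminaries}\label{s:prelim}

Unless stated otherwise, $C,C_1,C_2,\dots$ are absolute constants that are at least $1$, and $C$ may change from line to line.
The polynomial $\bar g$ is obtained from $g$ by conjugating its coefficients.

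\subsection{Polynomials on the sphere}

The sphere $S$ is Zariski dense in $S_\C$, so polynomial identities on $S$ also hold on $\V$.
We write $a\preceq b$ if $b-a$ agrees on $S$ with a sum of squares.
An integral of sums of squares of bounded degree is again a sum of squares.

A polynomial $a$ of degree at most $k$ restricts to a trigonometric polynomial of degree at most $k$ on each great circle.
By \emph{Bernstein's inequality}, the $j$-th derivative of the restriction is bounded by $k^j\|a\|$.

Let $\mathcal L_k$ be the space of real polynomial functions of degree at most $k$ on $S$, and let $D_k=\dim\mathcal L_k$.
Integrals over $S$ use the uniform probability measure.
If $(u_i)$ is an orthonormal basis of $\mathcal L_k$, then $\sum u_i^2=D_k$ on $S$.
Cauchy--Schwarz gives $a^2\preceq D_k\|a\|^2$ for $a\in\mathcal L_k$.
Since $2ta\preceq a^2+t^2$ for $t\in\R$, we get
\begin{align}\label{eq:arch}
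 \pm a\preceq\sqrt{D_k}\,\|a\|,
\end{align}
using squares of polynomials of degree at most $k$.

\subsection{Norms of forms}

The \emph{Bombieri norm} $[g]$ of a complex form $g=\sum c_\alpha v^\alpha$ of degree $j$ is given by $[g]^2=\sum|c_\alpha|^2\alpha!/j!$.
It is the Euclidean norm of the symmetric tensor of $g$.
Hence it is submultiplicative, it is unchanged by composition with an orthogonal projection onto the space of variables, and $[g]^2|v|^{2j}-g\bar g$ is SOS in real variables $v$.
If $h=\sum_{j=1}^Jh_j$ with $h_j$ a form of degree $j$, then Cauchy--Schwarz with weights $2^{-j}$ shows that
\begin{align}\label{eq:majorize}
 \sum_{j=1}^J2^j[h_j]^2|v|^{2j}-h\bar h \quad\text{is SOS of degree at most }2J.
\end{align}
The \emph{majorant} of a polynomial $g$ with homogeneous parts $g_j$ is $\hat g(\rho)=\sum_j[g_j]\rho^j$, for $\rho\ge0$.
It is also submultiplicative.

For a form $g$ of degree $j$ in $k$ variables, let $\log M(g)$ be the mean of $\log|g|$ on the torus $\{|v_1|=\dots=|v_k|=1\}$.
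Applying Mahler's univariate coefficient bound one variable at a time gives $|c_\alpha|\le(j!/\alpha!)M(g)$; see~\cite{Mahler}.
Therefore
\begin{align}\label{eq:mahler}
 [g]\le k^{j/2}M(g).
\end{align}

\subsection{Varieties}\label{s:varieties}

The degree of an irreducible variety exceeds its codimension in its affine span.
So its linear span has dimension at most the sum of its dimension and its degree.

\begin{rem}[Ambient dimension]
In Theorems~\ref{thm:bounded} and~\ref{thm:log} we may assume that $n\le\max\{3,(m+1)\delta\}$.
Indeed, $\V$ lies in the complexification of a real subspace $U$ with $3\le\dim U\le\max\{3,(m+1)\delta\}$.
Take a certificate $\sum f_i^2$ in $U$.
Replace each $f_i$ by the harmonic polynomial with the same values on $S\cap U$, and compose with the orthogonal projection onto $U$.
This does not increase the degree.
By the maximum principle it does not increase the norm.
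\end{rem}

\begin{rem}[Ball constraints]
For an arbitrary $\V\subset\C^n$, let $\V'=\{(z,w):z\in\V,\ \sum z_i^2+w^2=1\}$.
It has the same dimension and at most twice the degree.
Its shadow projects to points of the real unit ball within distance $\eta$ of $\V$.
Averaging a certificate on $\V'$ over $w\mapsto-w$ gives one of the form $\sigma_0+\sigma_1(1-|x|^2)$ on $\V$, with $\sigma_0,\sigma_1$ SOS.
\end{rem}

\section{Selecting the equations}\label{s:equations}

The goal of this section is the following proposition.
The important feature is that $A$ is linear in $\delta$ for fixed $n$.

\begin{prop}\label{prop:local}
Let $A:=C_1(m+1)^2\,\delta\min\{n,\delta\}$.
If $\dist(x,\V)\ge\eta$, then there is $g\in\C[v]$ of degree at most $3\delta$ such that
\[
 g(0)=1,\qquad g(z-x)=0\text{ for }z\in\V,\qquad \hat g(\rho)\le\exp(A\rho^2/\eta^2)\text{ for }\rho\ge0 .
\]
\end{prop}

We will use the equation of a random cylinder over $\V$.
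This cylinder may pass much closer to $x$ than $\V$ does, but few of its sheets will do so.

\subsection{Small values of Gaussian vectors}

For a finite sequence $a=(a_i)$ of complex numbers, let
\[
 \wk(a):=\sup_{\lambda>0}\lambda^2\,\#\{i:|a_i|\ge\lambda\}.
\]
The $i$-th largest modulus in the sequence is at most $(\wk(a)/i)^{1/2}$.

\begin{lem}\label{lem:gauss}
Let $G$ be a standard complex Gaussian vector, and let $\xi_i=\langle G,u_i\rangle$ for at most $\delta$ unit vectors $u_i$.
Then $\E\log^+\wk((1/\xi_i)_i)\le\log\delta+C$.
\end{lem}
\begin{proof}
Let $G'$ be an independent copy of $G$, and let $\xi_i'=\langle G',u_i\rangle$.
The joint law of the points $[\xi_i:\xi'_i]\in\C\PP^1$ is invariant under rotations of $\C\PP^1$.
Consider the Hardy--Littlewood maximal function of their counting measure, relative to normalized area.
By the weak type inequality, it exceeds $\lambda\delta$ on a set of area at most $C/\lambda$.
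The cap $\{|\xi|\le r|\xi'|\}$ is centered at $[0:1]$ and has area at most $r^2$.
By invariance,
\begin{align}\label{eq:HL}
 \Pr\bigl[\exists r>0:\ \#\{i:|\xi_i|\le r|\xi_i'|\}>\lambda\delta r^2\bigr]\le C/\lambda .
\end{align}

Now fix $G$ with $\wk((1/\xi_i)_i)>8\lambda\delta$.
For some $r$, the set $I=\{i:|\xi_i|\le r\}$ has more than $8\lambda\delta r^2$ elements.
We have $\Pr[|\xi_i'|<\frac12]\le\frac14$.
So with probability at least $\frac12$ over $G'$, at least half of the $i\in I$ satisfy $|\xi_i|\le2r|\xi_i'|$.
In that case the event in~\eqref{eq:HL} occurs, with radius $2r$.
Thus $\Pr[\wk((1/\xi_i)_i)>8\lambda\delta]\le2C/\lambda$ for every $\lambda>0$, and the lemma follows by integration.
\end{proof}

\subsection{Random cylinders}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Translate and scale so that $x=0$ and $\eta=1$; the proof does not use that $\V\subset S_\C$.
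Majorants are submultiplicative, so we can multiply the polynomials of the components, and it suffices to treat an irreducible $\V$.
We work in its linear span $\C^k$.
The codimension $c=k-m$ satisfies $1\le c\le\min\{n,\delta\}$.

Let $\Pi:\C^k\to\C^{m+1}$ consist of the first $m+1$ rows of a Haar random unitary matrix.
The closure of the cone $\C\cdot\V$ has dimension at most $m+1$, so almost surely it meets $\ker\Pi$ only at $0$.
Then $\Pi$ is finite on $\V$, and $\Pi(\V)$ is an irreducible hypersurface of degree at most $\delta$ that misses $0$.
Let $f$ be its reduced equation, with $f(0)=1$.
For $\theta$ in the torus of $\C^{m+1}$, write
\[
 f(t\theta)=\prod_i(1-a_i(\theta)\,t),\qquad a_i(\theta)\ne0,
 \qquad Y(\theta):=\max\{1,\wk(a(\theta))\}.
\]
For almost every $\theta$ the roots are simple, since a general line through $0$ is transversal to $\Pi(\V)$.

Let $E=\Pi^{-1}(\C\theta)$, which has dimension $c$, and let $\nu=\Pi^*\theta/\sqrt{m+1}$, which is a unit vector of $E$.
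For $w\in E$ we have $\Pi w=\langle w,\nu\rangle\theta/\sqrt{m+1}$.
The set $\V\cap E$ is finite, so it has at most $\delta$ points.
Distinct roots come from distinct points $w_i\in\V\cap E$, and
\[
 |a_i(\theta)|=\sqrt{m+1}/|\langle w_i,\nu\rangle|,\qquad |w_i|\ge1 .
\]
For fixed $\theta$, the law of $(E,\nu)$ is unitarily invariant.
Conditionally on $E$, we may therefore write $\nu=G/|G|$ with $G$ a standard Gaussian vector in $E$.
Apply Lemma~\ref{lem:gauss} to the vectors $w/|w|$, $w\in\V\cap E$, and use $\E\log(1+|G|^2)\le\log(1+c)$.
This gives $\E_\theta\E_\Pi\log Y\le\log(C(m+1)c\delta)$.
By Fubini's theorem we can fix $\Pi$ such that
\begin{align}\label{eq:Y}
 \E_\theta\log Y(\theta)\le\log(C(m+1)c\delta).
\end{align}

Let $\omega=e^{2\pi i/3}$ and $\tilde g(v)=f(v)f(\omega v)f(\omega^2v)$, so that $\tilde g(t\theta)=\prod_i(1-a_i^3t^3)$.
For $t\in\C$,
\[
 \log|\tilde g(t\theta)|\le\sum_{i\ge1}\log\bigl(1+(Y|t|^2/i)^{3/2}\bigr)
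 \le Y|t|^2\int_0^\infty\log(1+u^{-3/2})\,du\le CY|t|^2 .
\]
Only degrees divisible by three occur in $\tilde g$.
Cauchy's estimate on the circle $|t|^2=j/Y$ gives $|\tilde g_{3j}(\theta)|\le(CY(\theta)/j)^{3j/2}$ for $j\ge1$.
By~\eqref{eq:mahler} and~\eqref{eq:Y}, we get $[\tilde g_{3j}]\le(A_0/j)^{3j/2}$ with $A_0=C(m+1)^2c\delta$.
Hence $g=\tilde g\circ\Pi$ vanishes on $\V$ and satisfies
\[
 \hat g(\rho)\le\sum_{j\ge0}\Bigl(\frac{(A_0\rho^2)^j}{j!}\Bigr)^{3/2}\le\exp\bigl(\tfrac32A_0\rho^2\bigr).\qedhere
\]
\end{proof}

\section{Constructing bounded certificates}\label{s:bounded}

We now glue the equations of Proposition~\ref{prop:local} into one certificate.
We need a squared kernel whose moments, up to high order, are like those of a Gaussian.

\subsection{The kernel}

\begin{lem}\label{lem:kernel}
Let $N\ge1$ and $\tau\ge2$ be integers.
There is a kernel $\Psi(x,y)=\psi(\langle x,y\rangle)^2$, with $\psi\in\R[t]$ of degree at most $N\tau$, such that for $y\in S$ we have $\int_S\Psi(x,y)\,dx=1$ and
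\[
 \mu_j:=\int_S|x-y|^{2j}\,\Psi(x,y)\,dx\le\Bigl(\frac{C_2(n+j)}{N\tau^2}\Bigr)^j
 \qquad\text{if } j\ge1,\ 2(n+j)\le N .
\]
\end{lem}
\begin{proof}
Let $\vartheta$ be the angle between $x$ and $y$, let $r=|x-y|=2\sin\frac\vartheta2$, and let $X=\tau^2r^2$.
The Fej\'er kernel
\[
 \Phi=\Bigl(\frac{\sin(\tau\vartheta/2)}{\tau\sin(\vartheta/2)}\Bigr)^2
 =1-\frac2{\tau^2}\sum_{i,i'=0}^{\tau-1}\sin^2\frac{(i-i')\vartheta}2
\]
is a polynomial of degree $\tau-1$ in $\langle x,y\rangle$.
We take $\Psi$ proportional to $\Phi^{2N}$.

We claim that $1-X/12\le\Phi\le(1+X/40)^{-1}$.
Note that $\sum(i-i')^2=\tau^2(\tau^2-1)/6$.
The lower bound follows from $|\sin ku|\le|k\sin u|$.
If $\tau\vartheta\le\pi$, the bound $|\sin u|\ge2|u|/\pi$ gives $\Phi\le1-X/40$.
If $\tau\vartheta>\pi$, then $X\ge8$ and $\Phi\le4/X\le(1+X/8)^{-1}$.
This proves the claim.

For uniform $x$, the density of $r$ is proportional to $r^{n-2}(1-r^2/4)^{(n-3)/2}$.
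The second factor is nonincreasing, so deleting it can only increase the normalized moments.
Let $a=(n-1)/2$ and $q=n+j$, so that $1\le a\le q$ and $q+a\le N$.
Then
\[
 \tau^{2q}\mu_q\le
 \frac{\int_0^\infty X^{q+a-1}(1+X/40)^{-2N}dX}{\int_0^{a/N}X^{a-1}(1-X/12)^{2N}dX}
 \le\frac{(40(q+a)/N)^{q+a}}{(a/(e^2N))^{a}}
 \le\Bigl(\frac{C_2\,q}N\Bigr)^q .
\]
In the numerator we used the bound $B(b,2N-b)\le\Gamma(b)N^{-b}\le(b/N)^b$ on the beta function, for $1\le b\le N$.
In the last step we used $(1+q/a)^a\le e^q$.
Finally, $\mu_j^{1/j}\le\mu_q^{1/q}$.
\end{proof}

\subsection{Averaging}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Decreasing $\eta$ preserves the hypothesis, so we may assume that $\eta\le\sqrt\eps/\ell$.
Let
\[
 s=\lceil\log_2(4/\eps)\rceil,\qquad N=2(n+3s\delta),
\]
and let $\tau\ge2$ be the least integer with $N\tau^2\ge8eC_2A(n+s)/\eta^2$.
Let $\Psi$ be the kernel of Lemma~\ref{lem:kernel}.

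\emph{Step 1: writing $p$ as an average.}
The operator $(Ka)(y)=\int a(x)\Psi(x,y)\,dx$ preserves $\mathcal L_\ell$, by the Funk--Hecke formula.
Expand $a\in\mathcal L_\ell$ to second order along the great circles through $y$.
The linear term averages to zero, and $\vartheta\le\frac\pi2|x-y|$.
So Bernstein's inequality gives
\[
 \|Ka-a\|\le\tfrac{\pi^2}8\ell^2\mu_1\|a\|\le\tfrac\eps4\|a\|,
\]
because $\mu_1\le\eta^2/(8e)$.
Hence $K$ is invertible on $\mathcal L_\ell$, and $\|K^{-1}p-p\|\le\eps/2$.
The function $b=K^{-1}p+\eps/2$ satisfies $Kb=p+\eps/2$ and $p\le b\le p+\eps$.
Write $b=b_+-b_-$ in terms of its positive and negative parts.
Then $0\le b_-\le1$, and $b_-=0$ on $\V_\eta$.

\emph{Step 2: the constant $1$ is small outside the shadow.}
For $x\in S\setminus\V_\eta$, take $g$ from Proposition~\ref{prop:local} and let $h=(1-g)^s$.
The nonzero homogeneous parts of $h$ have degrees $s\le j\le3s\delta$, and
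\[
 [h_j]\le\inf_{\rho>0}\rho^{-j}e^{sA\rho^2/\eta^2}=\Bigl(\frac{2esA}{j\eta^2}\Bigr)^{j/2}.
\]
The polynomial $H_x(y):=h(y-x)$ equals $1$ on $\V$.
The polynomials $h$ with these properties form a compact convex set.
We take its element of least norm, so that $H_x$ depends semialgebraically on $x$.
Since $\V$ is closed under conjugation, $H_x\overline{H_x}=1$ on $\V$.
By~\eqref{eq:majorize}, the polynomial $R_x-H_x\overline{H_x}$ is SOS, where
\[
 R_x(y):=\sum_{j=s}^{3s\delta}\Bigl(\frac{4esA}{j\eta^2}\Bigr)^j|y-x|^{2j}.
\]
We define $R_x$ by this formula for all $x\in S$.
By rotation invariance, $\kappa:=\int R_x(y)\Psi(x,y)\,dx$ is constant for $y\in S$.
As $s(n+j)/j\le n+s$ for $j\ge s$, Lemma~\ref{lem:kernel} gives
\[
 \kappa\le\sum_{j\ge s}\Bigl(\frac{4eC_2A(n+s)}{\eta^2N\tau^2}\Bigr)^j\le\sum_{j\ge s}2^{-j}\le\frac\eps2 .
\]

\emph{Step 3: the certificate.}
The polynomial
\[
 F:=\frac\eps2-\kappa+\int_S\Bigl(b_+(x)+b_-(x)\bigl(R_x-H_x\overline{H_x}\bigr)+(1-b_-(x))R_x\Bigr)\Psi(x,\cdot)\,dx
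\]
is a sum of squares of polynomials of degree at most $N\tau+3s\delta$.
On $S$, and hence on $S_\C$,
\[
 F=\frac\eps2+\int_S\bigl(b_+(x)-b_-(x)H_x\overline{H_x}\bigr)\Psi(x,\cdot)\,dx .
\]
Thus $F=\eps/2+Kb=p+\eps$ on $\V$, and $0\le F\le1+3\eps/2\le2$ on $S$.

It remains to bound the degree.
We have $N\tau+3s\delta\le3N+C\sqrt{NA(n+s)}/\eta$.
Moreover $N\le6s(n+\delta)$, $n+s\le2ns$ and $(n+\delta)\min\{n,\delta\}\le2n\delta$.
So the degree is at most $Csn(m+1)\delta/\eta$.
\end{proof}

\section{Trading magnitude for degree}\label{s:log}

If large coefficients are allowed, a penalty term costs only the logarithm of its size.
In this section $C'$ denotes constants that depend only on $n$ and $k$.

\begin{prop}\label{prop:penalty}
Let $p,q\in\R[x]$ have degree at most $k$.
Assume that $\|p\|\le1$, that $\|q\|\le\Lambda$ with $\Lambda\ge1$, and that $p+q\ge0$ on $S$.
Then there is $r\in\R[x]$ such that $p+\eps+rq$ agrees on $S$ with a sum of squares $F$, and
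\[
 \deg r+\deg F+\log(2+\|F\|)\le C'\eps^{-1/2}\log(\Lambda/\eps).
\]
\end{prop}

\subsection{Controlling the denominator}

By~\cite[Theorem~1.4.4]{LPR}, a nonnegative polynomial is a sum of squares of rational functions, with a common denominator and with all degrees bounded in terms of its degree and number of variables.
Stereographic projection transfers this to the sphere.
So there is $\beta=\beta(n,k)\ge1$ with the following property.
If $P_0\in\mathcal L_k$ is nonnegative, then $\sigma_0P_0\succeq0$ for some sum of squares $\sigma_0$ with $\int_S\sigma_0=1$, and all polynomials that are squared have degree at most $\beta$.

The denominator $\sigma_0$ may have zeros.
The next lemma removes them at a polynomial cost in magnitude.

\begin{lem}\label{lem:denominator}
In the setting of Proposition~\ref{prop:penalty}, let $P=p+q+\eps/2$.
There are a sum of squares $\sigma$ and a number $1\le M\le(\Lambda/\eps)^{C'}$ such that $\sigma P\succeq1$ and $\sigma\preceq M$.
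All degrees involved are at most $C'$.
\end{lem}
\begin{proof}
Take $\sigma_0$ for $P_0=p+q$, and let $\rho=\eps/(8k\Lambda\sqrt{D_k})$.
Suppose that $U\in SO(n)$ moves each point of $S$ by an angle at most $\rho$.
Then $\|P_0-P_0\circ U\|\le2k\Lambda\rho$, so $P_0-P_0\circ U+\eps/4\succeq0$ by~\eqref{eq:arch}.
Therefore
\begin{align}\label{eq:rotate}
 (\sigma_0\circ U)\bigl(P-\tfrac\eps4\bigr)=(\sigma_0P_0)\circ U+(\sigma_0\circ U)\bigl(P_0-P_0\circ U+\tfrac\eps4\bigr)\succeq0 .
\end{align}

Let $\nu=\binom n2$.
Every rotation is a product $U(t)$ of rotations by angles $t_1,\dots,t_\nu$ in a fixed sequence of coordinate planes.
Let $\rho'=\rho/(2\beta\nu)$ and $T=\{0,\rho',\dots,2\beta\rho'\}^\nu$.
Then~\eqref{eq:rotate} applies to $U(t')$ for all $t'\in T$.
So $\sigma_1:=\sum_{t'\in T}\sigma_0\circ U(t')$ satisfies $\sigma_1P\succeq\frac\eps4\sigma_1$.

If $\deg a\le\beta$, then $a\circ U(t)$ is a trigonometric polynomial of degree at most $\beta$ in each $t_i$.
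Lagrange interpolation gives
\[
 a\circ U(t)=\sum_{t'\in T}\lambda_{t'}(t)\;a\circ U(t'),\qquad|\lambda_{t'}(t)|\le(\pi/\rho')^{2\beta\nu}.
\]
Applying Cauchy--Schwarz to each square in $\sigma_0$, we get $\sigma_0\circ U\preceq\Gamma\sigma_1$ for \emph{every} $U\in SO(n)$, where $\Gamma=|T|(\pi/\rho')^{4\beta\nu}$.
The Haar average of the left side is $1$ on $S$, so $1\preceq\Gamma\sigma_1$.
Thus $\sigma=4\Gamma\sigma_1/\eps$ satisfies $\sigma P\succeq1$.
Finally $\|\sigma_0\|\le D_\beta$, so~\eqref{eq:arch} gives $\sigma\preceq(\Lambda/\eps)^{C'}$.
\end{proof}

\subsection{Removing the denominator}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
Take $P,\sigma,M$ from Lemma~\ref{lem:denominator}, and set
\[
 B=2\sqrt{D_k},\qquad u=\frac{p+\eps/2}B,\qquad\gamma=\frac\eps{4B},\qquad
 j=\Bigl\lceil\gamma^{-1/2}\log\frac{BM}\gamma\Bigr\rceil .
\]
By~\eqref{eq:arch}, $1-u\succeq0$.
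Define polynomials $w(u)=T_{2j+1}(\sqrt u)/\sqrt u$ and $v(u)=U_{2j}(\sqrt u)$, where $T_i,U_i$ are the Chebyshev polynomials.
They have degree $j$ in $u$, and $uw^2+(1-u)v^2=1$.
Since $P=Bu+q$, it follows that
\begin{align}\label{eq:pell}
 BM-w^2+\sigma w^2q=B(M-\sigma)+B\sigma(1-u)v^2+(\sigma P-1)w^2\succeq0 .
\end{align}

We claim that the univariate polynomial $u+\gamma+\frac\gamma{BM}w(u)^2$ is nonnegative on $\R$, and hence SOS.
This is clear for $u\ge-\gamma$.
Otherwise $u=-\sinh^2\alpha$ with $\alpha\ge\sqrt\gamma/2$.
Since $\sinh((2j+1)\alpha)\ge\sinh(2\alpha)\,e^{(2j-1)\alpha}\ge e^{j\alpha}\sinh^2\alpha$, we get
\[
 \frac{w(u)^2}{|u|}=\frac{\sinh^2((2j+1)\alpha)}{\sinh^4\alpha}\ge e^{2j\alpha}\ge\frac{BM}\gamma ,
\]
which proves the claim.

Adding $B$ times this polynomial to $\gamma/M$ times~\eqref{eq:pell} gives
\[
 p+\eps+\frac\gamma M\sigma w^2q\succeq0 .
\]
All degrees are at most $C'j$.
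On $S$ we have $|u|\le1$, so $|w|\le3^{2j+1}$, and also $0\le\sigma\le M$.
Thus $\|F\|\le2+9^{2j+1}\Lambda$.
We conclude because $j\le C'\eps^{-1/2}\log(\Lambda/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
By Section~\ref{s:varieties}, we may assume that $n$ is bounded in terms of $m$ and $\delta$.
Let $\rho=\eta/(2\sqrt A)$.
Choose a $\rho$-net $Z$ of $S\setminus\V_\eta$ with at most $(3/\rho)^n$ points.
For $x\in Z$, let $G_x(y)=g(y-x)$ with $g$ from Proposition~\ref{prop:local}.
If $|y-x|\le\rho$, then $|G_x(y)-1|\le e^{1/4}-1<\frac12$.
Also $\|G_x\|\le\hat g(2)\le(2/\rho)^{3\delta}e^{1/4}$.

The polynomial $q=4\sum_{x\in Z}G_x\overline{G_x}$ has degree at most $6\delta$ and vanishes on $\V$.
It is nonnegative on $S$ and at least $1$ on $S\setminus\V_\eta$, so $p+q\ge0$ on $S$.
Moreover $\|q\|\le8(3/\rho)^{n+6\delta}$.
Apply Proposition~\ref{prop:penalty} with $k=\max\{\ell,6\delta\}$.
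\end{proof}

\section{Recovering the shadow}\label{s:converse}

\subsection{From a certificate}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We may assume that $2d\eta\le1$, since $p\ge-1$ on $S$.
Let $x\in\V_\eta$, and let $z\in\V$ satisfy $|z-x|<\eta$.
As $z\in S_\C$, we can write $z=\cosh t\cdot a+i\sinh t\cdot b$ with real orthonormal $a,b$ and $t\ge0$.
Then $t\le\sinh t\le\eta$ and $|a-x|\le|\cosh t\cdot a-x|\le\eta$.

The polynomial $G=F-p$ has degree at most $2d$ and vanishes at $z$.
The point $z$ is the value at $\zeta=it$ of the great circle $\cos\zeta\cdot a+\sin\zeta\cdot b$.
Taylor's formula and Bernstein's inequality give
\[
 |G(a)|=|G(a)-G(z)|\le(e^{2dt}-1)\|G\|\le4d\eta\|G\|,
 \qquad|G(x)-G(a)|\le\pi d\eta\|G\| .
\]
Hence $p(x)=F(x)-G(x)\ge-8d\eta(1+\|F\|)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By compactness $\eta_\eps>0$, and $p+\eps\ge0$ on the $\eta_\eps$-shadow.
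The upper bounds follow from Theorems~\ref{thm:bounded} and~\ref{thm:log}, applied to $(p+\eps)/2$ with accuracy $\eps/2$, together with Section~\ref{s:varieties}.
For the lower bounds, apply Theorem~\ref{thm:converse} to $(p+2\eps)/2$.
It shows that every certificate satisfies $8d(2+\|F\|)\,\eta_{3\eps}\ge\eps$.
Both lower bounds follow, since $d\ge1$.
\end{proof}

\subsection{From samples}

A \emph{random slice} of $\V$ is obtained by intersecting each irreducible component with a unitarily invariant random linear subspace of $\C\PP^n$ of complementary dimension.

\begin{prop}\label{prop:samples}
If $x\in\V_\eta$, then a random slice contains a point within distance $2\eta$ of $x$ with probability at least $(\eta/10)^{2m}/\delta$.
\end{prop}
\begin{proof}
Choose $z$ with $|z-x|<\eta$ on a component $\W$ of dimension $k\le m$.
The case $k=0$ is trivial.
Let $\mathcal B$ be the ball of radius $\eta$ around $z$.
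By Crofton's formula, the expected number of samples in $\W\cap\mathcal B$ is $\int_{\W\cap\mathcal B}(\frac i{2\pi}\partial\bar\partial\log(1+|w|^2))^k$.
Since $|w|<3$ on $\mathcal B$, this is at least $10^{-2k}\int_{\W\cap\mathcal B}(\frac i{2\pi}\partial\bar\partial|w|^2)^k$.
The last integral is at least $\eta^{2k}$ by Lelong's inequality (see~\cite{Chirka} for both facts).
Almost surely there are at most $\delta$ samples, which gives the claim.
\end{proof}

Suppose now that $p$ is negative somewhere on $\V_\eta$.
Then, with probability at least $1-e^{-t}$, it is negative somewhere on the $2\eta$-shadow of $\lceil t\delta(10/\eta)^{2m}\rceil$ independent slices.
So random samples also test the hypothesis of our theorems.

\section{Examples}\label{s:examples}

We first show that the two degree bounds are sharp, and then give two applications.

\subsection{Clustered points}

\begin{exmp}[The factor $\delta/\eta$]
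Let $\delta\ge4$ be even, and choose distinct numbers $t_1,\dots,t_{\delta/2}\in[\eta,2\eta]$.
Let $\V\subset\C^3$ consist of the $\delta$ points $(\cos\zeta,\sin\zeta,0)$ with $\zeta=\pm it_j$.
Its $\eta$-shadow is empty, so Theorem~\ref{thm:bounded} applies to $p=-1$.

Let $F$ be any $d$-SOS($\V$) certificate for $-1+\eps$ with $\|F\|\le2$.
The function $g(\zeta)=F(\cos\zeta,\sin\zeta,0)+1-\eps$ has $\delta$ zeros in $|\zeta|\le2\eta$.
It satisfies $g(0)\ge\frac12$ and $|g(\zeta)|\le3e^{2d|\zeta|}$.
Jensen's formula on the circle of radius $2e\eta$ gives $\delta\le\log6+4ed\eta$.
Therefore $d\ge\delta/(22\eta)$.
\end{exmp}

\subsection{A curve with a nearly real point}

\begin{exmp}[The factor $\eps^{-1/2}\log\frac1\eta$]\label{ex:log}
Let $\eps\le\frac18$, $\eta\le\eps^{10}$ and $a=20\eta/\eps$.
Consider $p=x_1$ on the curve
\[
 \V=\{x\in S_\C\subset\C^3:\ x_2^2=g(x_1)\},\qquad g(t)=(t-\eps)\bigl((t+2\eps)^2+a\bigr).
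\]
At real points with $x_1<0$ we have $x_2^2-g(x_1)\ge\eps a=20\eta$.
The gradient of this polynomial has norm less than $20$ on the complex ball of radius $2$.
So such points lie outside $\V_\eta$, and $p\ge0$ on $\V_\eta$.

Suppose that $p+\eps$ has a $d$-SOS($\V$) certificate.
Let $\tilde g=1-t^2-g$, and average the certificate over the points $(t,\pm\sqrt g,\pm\sqrt{\tilde g})\in\V$.
We obtain an identity
\[
 t+\eps=s_0+gs_1+\tilde gs_2+g\tilde gs_3
\]
in $\R[t]$, where the $s_i$ are SOS and each term has degree at most $3d$.
Let $Q=(t-\eps)(s_1+\tilde gs_3)$.
On $[\eps,\frac12]$ both $g$ and $\tilde g$ are nonnegative, so $0\le Q\le1/(9\eps^2)$ there.
At $t=-2\eps$ we have $\tilde g>0$, so $aQ(-2\eps)\le-\eps$.
The extremal property of Chebyshev polynomials gives
\[
 \frac{\eps^2}{20\eta}\le|Q(-2\eps)|\le\frac{T_{3d}(1+16\eps)}{9\eps^2}\le\frac{e^{17d\sqrt\eps}}{9\eps^2}.
\]
Since $9\eps^4/20\ge\eps^5\ge\sqrt\eta$, we conclude that
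\[
 d\ge\frac1{34\sqrt\eps}\log\frac1\eta .
\]
This matches Theorem~\ref{thm:log} up to a constant factor.
\end{exmp}

\subsection{Equations with integer coefficients}

For integer equations no hypothesis on complex points is needed.

\begin{cor}
Let $\V\subset S_\C$ be defined by polynomials $h_i$ of degree at most $k$, with integer coefficients of absolute value at most $2^L$, $L\ge1$.
Let $\deg p\le k$ and $p\ge0$ on $\V\cap\R^n$.
Then $p+\eps$ has a $d$-SOS($\V$) certificate $F$ with
\[
 d+\log(2+\|F\|)\le C(n,k)\,\eps^{-1/2}\bigl(L+\log\tfrac1\eps\bigr).
\]
\end{cor}
\begin{proof}
We may assume that the $h_i$ are linearly independent, so their number is bounded.
Let $H=\sum h_i^2$ and $j=\lceil\log_2(4k/\eps)\rceil$.
Let $X$ be the set of points of $S$ at distance at least $2^{-j}$ from $\V\cap\R^n$.
By Bernstein's inequality, $p\ge-\eps/2$ on $S\setminus X$.
Let $\kappa=\min_XH>0$, or $\kappa=1$ if $X$ is empty.

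The number $\kappa$ is defined by a first order formula that depends only on $n,k$, with $2^{-j}$ and the coefficients of $H$ as parameters.
By quantifier elimination, it is a root of a nonzero polynomial obtained by substituting these parameters into one of finitely many fixed integer polynomials.
Cauchy's root bound gives $\kappa\ge2^{-C(n,k)(L+j)}$.
Now apply Proposition~\ref{prop:penalty} to $(p+\eps/2)/2$ and $q=H/\kappa$, with accuracy $\eps/4$.
\end{proof}

Taking $\eps$ and $a$ to be powers of two in Example~\ref{ex:log} shows that degree $\Omega(L/\sqrt\eps)$ is necessary when $L\ge C\log\frac1\eps$, already for $n=k=3$.

\subsection{Polynomials without nearby complex zeros}

The bounds of~\cite{Reznick,FF} for a positive polynomial $f$ grow like a power of $\max_Sf/\min_Sf$.
This ratio can be exponential in $\deg f$ even when the complex zeros of $f$ stay far from $S$.
In that situation Lemma~\ref{lem:kernel} gives a bound that is linear in $\deg f$.

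\begin{thm}
Let $f\in\R[x]$ have degree $\delta\ge1$, be positive on $S$, and have no zero in $\C^n$ at distance less than $\eta$ from $S$.
Then $f$ agrees on $S$ with a sum of squares of degree at most $C(n+\delta\log\frac2\eta)/\eta$.
\end{thm}
\begin{proof}
Assume that $\|f\|=1$, and let $x\in S$.
Factoring $f$ along lines through $x$ gives $|f(x+v)|\le(1+|v|/\eta)^\delta f(x)$ for all $v\in\C^n$.
It also gives $|f(x+v)|\ge2^{-\delta}f(x)$ for $|v|\le\eta/2$.
The first bound implies that $f(x)\ge(\eta/3)^\delta$.
Let $\gamma=\frac12(\eta/6)^\delta$.
Then $\sqrt{f(x+v)-\gamma}$ is holomorphic and bounded by $2^\delta$ for $|v|\le\eta/2$, and it is real for real $v$.

For a form $g$ of degree $j$, the number $[g]^2$ is $\binom{n+j-1}j\le2^{n+j}$ times the mean of $|g|^2$ on the unit sphere of $\C^n$.
So the degree $j$ part of the square root has Bombieri norm at most $2^{\delta+n}(4/\eta)^j$.
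Let $g_x$ be its Taylor polynomial of degree $J\ge\delta$, and let $r_x=g_x^2-(f-\gamma)$.
As a polynomial in $v=y-x$, it has parts only in degrees $J<j\le2J$, of norm at most $4^{\delta+n}(8/\eta)^j$.
By~\eqref{eq:majorize},
\[
 2\gamma r_x\preceq\gamma^2+r_x^2\preceq\gamma^2+16^{\delta+n}\sum_{j=J+1}^{2J}(128/\eta^2)^j|y-x|^{2j}.
\]
Take $N=2(n+2J)$ and $\tau=\lceil16\sqrt{C_2}/\eta\rceil$ in Lemma~\ref{lem:kernel}.
Multiplying by $\Psi$ and integrating gives $2\gamma\int r_x\Psi\,dx\preceq\gamma^2+16^{\delta+n}2^{-J}$.
The right side is at most $2\gamma^2$ for $J=\lceil C(n+\delta\log\frac2\eta)\rceil$.
Hence, on $S$,
\[
 f=\int_S g_x^2\,\Psi\,dx+\Bigl(\gamma-\int_S r_x\Psi\,dx\Bigr)
\]
is a sum of squares of degree $O(N\tau)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMP}
L.~Baldi, B.~Mourrain, and A.~Parusi\'nski.
\newblock On \L{}ojasiewicz inequalities and the effective Putinar's Positivstellensatz.
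\newblock arXiv:2212.09551.

\bibitem{BW}
R.~Berr and T.~W\"ormann.
\newblock Positive polynomials on compact sets.
\newblock {\em Manuscripta Mathematica}, 104, 2001.

\bibitem{BSV}
G.~Blekherman, G.~G. Smith, and M.~Velasco.
\newblock Sharp degree bounds for sum-of-squares certificates on projective curves.
\newblock arXiv:1605.08330.

\bibitem{Chirka}
E.~M. Chirka.
\newblock {\em Complex analytic sets}.
\newblock Kluwer, 1989.

\bibitem{CP}
D.~Cifuentes and P.~A. Parrilo.
\newblock Sampling algebraic varieties for sum of squares programs.
\newblock arXiv:1511.06751.

\bibitem{FF}
K.~Fang and H.~Fawzi.
\newblock The sum-of-squares hierarchy on the sphere and applications in quantum information theory.
\newblock {\em Mathematical Programming}, 190, 2021.

\bibitem{HVZ}
O.~Heijmans-Kuryatnikova, J.~C. Vera, and L.~F. Zuluaga.
\newblock Degree bounds for Positivstellens\"atze of general semialgebraic sets.
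\newblock arXiv:2605.15821.

\bibitem{JKS}
S.~Ji, J.~Koll\'ar, and B.~Shiffman.
\newblock A global \L{}ojasiewicz inequality for algebraic varieties.
\newblock {\em Transactions of the American Mathematical Society}, 329, 1992.

\bibitem{LPR}
H.~Lombardi, D.~Perrucci, and M.-F. Roy.
\newblock An elementary recursive bound for effective Positivstellensatz and Hilbert 17-th problem.
\newblock arXiv:1404.2338.

\bibitem{Mahler}
K.~Mahler.
\newblock On some inequalities for polynomials in several variables.
\newblock {\em Journal of the London Mathematical Society}, 37, 1962.

\bibitem{Mumford}
D.~Mumford.
\newblock Varieties defined by quadratic equations.
\newblock In {\em Questions on algebraic varieties}, C.I.M.E., 1970.

\bibitem{ODonnell}
R.~O'Donnell.
\newblock SOS is not obviously automatizable, even approximately.
\newblock In {\em Innovations in Theoretical Computer Science}, 2017.

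\bibitem{RW}
P.~Raghavendra and B.~Weitz.
\newblock On the bit complexity of sum-of-squares proofs.
\newblock arXiv:1702.05139.

\bibitem{Reznick}
B.~Reznick.
\newblock Uniform denominators in Hilbert's seventeenth problem.
\newblock {\em Mathematische Zeitschrift}, 220, 1995.

\bibitem{Scheiderer}
C.~Scheiderer.
\newblock Convex hulls of curves of genus one.
\newblock {\em Advances in Mathematics}, 228, 2011.

\bibitem{Schmudgen}
K.~Schm\"udgen.
\newblock The $K$-moment problem for compact semi-algebraic sets.
\newblock {\em Mathematische Annalen}, 289, 1991.

\bibitem{Schweighofer}
M.~Schweighofer.
\newblock On the complexity of Schm\"udgen's Positivstellensatz.
\newblock {\em Journal of Complexity}, 20, 2004.

\bibitem{Stengle}
G.~Stengle.
\newblock Complexity estimates for the Schm\"udgen Positivstellensatz.
\newblock {\em Journal of Complexity}, 12, 1996.

\bibitem{BGH}
A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera.
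\newblock Optimal degree bounds for sum-of-squares representations.
\newblock arXiv:2610.24638.

\bibitem{ZG}
Y.~Zhao and T.~Gan.
\newblock Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares.
\newblock arXiv:2610.26976.

\end{thebibliography}

\end{document}
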